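# The Exact Optimality Gap of the Observable Cone Test for Welfare Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many feedback samples are needed to decide whether one policy dominates another when welfare is a polyhedral cone with $r$ facets. The feedback-operator theory of Saravanan [2026] characterizes when this order is identifiable. It shows that a plug-in rule, the observable cone test, then uses at most $O(\log r)$ times the minimax number of samples. We determine the true worst-case factor for small margins: at fixed confidence it is
$$\Theta\big(\sqrt{\log r/\log\log r}\big).$$
The upper bound holds for every cone, identifying feedback operator and noise covariance in the model, in every dimension. We also obtain the joint dependence on the number of facets, the dimension and the confidence level, up to universal constants. The main step is a rigidity theorem: if some test is much better than the plug-in rule, then the most violated facet is nearly an affine function of the noise, and this forces the cone to have many facets. Finally, we show that the minimax sample complexity itself is NP-hard to approximate within any constant factor.

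## 1 Introduction

In reinforcement learning from world feedback, a policy is judged by a vector of consequences, and several noisy channels measure differences between such vectors. Saravanan [2026] encodes welfare by a cone and asks when, and how quickly, the channels reveal the induced order. The order is identifiable exactly when all $r$ facet normals are observable. In that case the number $n^*$ of samples needed at margin $\gamma$ and error probability $\delta$ satisfies
$$\sigma_*^2\log(1/\delta)\ \lesssim\ \gamma^2n^*\ \lesssim\ \sigma_*^2\log(r/\delta)\tag{1.1}$$
for small $\gamma$. Here $\sigma_*$ is the noise level of the hardest facet. The upper bound is achieved by the observable cone test (OCT).

Put $L=\log(1/\delta)$ and $\Lambda=(\log r)/L$. The bounds (1.1) show that the OCT is optimal within a factor of order $1+\Lambda$. They do not say how much of this factor is a defect of the test and how much is inherent in the problem. We show that, in dimension at most $m$, the largest possible defect has order
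$$\Xi(r,m,\delta):=1+\sqrt{\min\Big\{\frac mL,\ \frac{\Lambda}{\log(e+\Lambda)}\Big\}}.\tag{1.2}$$

There are three contributions. First, we identify the sample complexity of the OCT on each instance, and prove that no test improves on it by more than $O(\Xi)$. Second, we construct instances attaining this factor for all $r$, $m$ and $\delta\le1/4$. Third, we show that no polynomial-time formula gives $n^*$ up to constants for all cones, unless P = NP.

The closest earlier result is (1.1). Logarithmic optimality factors also appear in the general theory of testing unions of convex sets [Goldenshluger et al., 2015, Juditsky and Nemirovski, 2020]. We know of no published sublogarithmic factor that covers all cones. Convex hypotheses under Euclidean separation are treated by Blanchard et al. [2018] and Wei et al. [2019]. Gains over plug-in rules are known for particular norms [Cai and Low, 2011, Kania et al., 2025, Meisami, 2026], and our extremal example discretizes the classical Euclidean case. Our preliminary Lemma A.2 uses the second-moment method [Ingster and Suslina, 2003]. It is close in spirit to the Gaussian-width detection bounds of Abdalla et al. [2026] and to the comparison of testing with estimation by Jia and Polyanskiy [2025]. The rigidity argument borrows the perturbation device of Brøndsted and Rockafellar [1965] and a gradient bound of Bakry and Ledoux [1996]. Its use of noisy conditioning is inspired by Eldan [2018].

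Section 2 recalls the model and Section 3 reduces it to a Gaussian shift experiment. Section 4 gives the main theorem, and Section 5 proves sharpness and hardness. The appendices contain the full proofs for Section 4.

## 2 Framework: consequences, welfare, and feedback

Each policy $\pi$ has a consequence vector $c^\pi$, and these vectors form a convex polytope. Let
$$\Delta_\Pi=\{c^\pi-c^{\pi'}\},\qquad V=\operatorname{span}\Delta_\Pi,\qquad m=\dim V\ge1 .$$
Since $\Delta_\Pi$ is convex and symmetric, it contains a neighborhood of $0$ in $V$. We have $\pi\succeq\pi'$ when $c^\pi-c^{\pi'}$ lies in
$$C_V=\{v\in V: w_j^\top v\ge0,\ j=1,\dots,r\}.$$
As in Saravanan [2026], this cone is pointed and full-dimensional, and its representation is irredundant. For an unknown $d\in\Delta_\Pi$ we observe $n$ independent samples from $\mathcal N(A_Vd,\Sigma)$, where $A_V$ is linear and $\Sigma\succ0$. Their mean is $\bar Y_n$.

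**Definition 2.1 (Sample complexities).** Let $\mathcal D_\gamma=\{d\in\Delta_\Pi:|\min_jw_j^\top d|\ge\gamma\}$. The *minimax sample complexity* $n^*(\gamma,\delta)$ is the least $n$ for which some test recovers $\mathbb I\{d\in C_V\}$ with error probability at most $\delta$ at every $d\in\mathcal D_\gamma$. The least $n$ for which the OCT does so is $n^{\rm OCT}(\gamma,\delta)$.

Throughout, $0<\delta\le1/4$, the vector $g$ is standard Gaussian, and $\Phi$ is the standard normal distribution function. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3 Exact identifiability and the whitened experiment

The following form of the identifiability criterion is implicit in Saravanan [2026, Lemma A.4 and Theorem I.10].

**Proposition 3.1 (Kernel criterion).** *The observation law determines the welfare label on $\Delta_\Pi$ if and only if $A_V$ is injective.*

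*Proof.* If $A_V$ is injective, the law determines $d$. Conversely, let $A_Vh=0$. Small multiples $\pm\epsilon h$ lie in $\Delta_\Pi$ and have the same observation law as $0\in C_V$. Identifiability puts both in $C_V$, so $h=0$ by pointedness. □

From now on the order is identifiable, so $G=A_V^*\Sigma^{-1}A_V$ is invertible. Identify $V$ with $\mathbb R^m$ and set
$$a_j=G^{-1/2}w_j,\qquad \sigma_*=\max_j|a_j|,\qquad \theta=G^{1/2}d/\gamma,\qquad \nu=n\gamma^2 .$$
The statistic $X=\gamma^{-1}G^{-1/2}A_V^*\Sigma^{-1}\bar Y_n$ is sufficient and has law $\mathcal N(\theta,I/\nu)$. The OCT declares $d\in C_V$ exactly when $\langle a_j,X\rangle\ge0$ for all $j$. The two hypotheses are
$$\Theta_+=\{\theta:\min_j\langle a_j,\theta\rangle\ge1\},\qquad \Theta_-=\{\theta:\min_j\langle a_j,\theta\rangle\le-1\},$$
each intersected with $\gamma^{-1}G^{1/2}\Delta_\Pi$. Every fixed $\theta$ belongs to the latter set once $\gamma$ is small enough.

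## 4 Statistical complexity and the optimality gap

Define the *margin width* and the associated complexity by
$$W(\theta)=\mathbb E\max_j\frac{\langle a_j,g\rangle}{\langle a_j,\theta\rangle},\qquad W=\sup_{\theta\in\Theta_+}W(\theta),\qquad S_\delta=W^2+\sigma_*^2L .$$

**Theorem 4.1 (Optimality gap of the observable cone test).** *Consider any identifiable instance.*

1. *For every $\gamma>0$, the OCT has error at most $\delta$ on $\mathcal D_\gamma$ whenever $n\ge4S_\delta/\gamma^2$.*
2. *There is $\gamma_0>0$, depending on the instance and on $\delta$, such that for all $\gamma\le\gamma_0$,*
$$\sigma_*^2L+\frac{W^2}{\Xi(r,m,\delta)}\ \lesssim\ \gamma^2n^*(\gamma,\delta)\ \le\ \gamma^2n^{\rm OCT}(\gamma,\delta)\ \asymp\ S_\delta .$$

*In particular, $n^{\rm OCT}(\gamma,\delta)\lesssim\Xi(r,m,\delta)\,n^*(\gamma,\delta)$ for $\gamma\le\gamma_0$.*

Since $W\le\sigma_*\sqrt{2\log r}$, the theorem refines both sides of (1.1). Theorem 5.1 shows that the factor $\Xi$ is optimal.

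The lower bound is deduced in Appendix C from a statement about maxima of linear forms. Let $T\subset\mathbb R^m$ be nonempty with at most $r$ elements. Suppose that some vector $v$ satisfies $\langle t,v\rangle=1$ for all $t\in T$. Put
$$p(x)=\max_{t\in T}\langle t,x\rangle,\qquad M=\mathbb E\,p(g)\ge0,$$
so that $p(x+\lambda v)=p(x)+\lambda$. A *$\delta$-test at noise $\sigma$* is a measurable $\psi:\mathbb R^m\to[0,1]$ such that
$$\mathbb E\psi(x+\sigma g)\ge1-\delta\ \text{ if }p(x)\ge1,\qquad \mathbb E\psi(x+\sigma g)\le\delta\ \text{ if }p(x)\le-1 .$$

**Theorem 4.2 (Rigidity).** *If a $\delta$-test at noise $1$ exists, then $M^2\lesssim\Xi(r,m,\delta)$.*

*Proof sketch.* Let $\xi$ be a conditional expectation of a standard Gaussian vector, with $\mathbb Ep(\xi)\ge M/2$ and $M$ large. A second-moment argument gives $\mathbb E|\xi|^2\gtrsim LM^4$. Conditioning on the maximizing element $t$ of $T$ gives such a $\xi$ with $\mathbb E|\xi|^2\le2\log r$. The task is to save a further factor $\log M$.

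The test yields a smooth function uniformly close to $p$. Given a little side information, the gradient of this function is almost affine, and hence so is $t$ as a function of the noise. Thus $t$ reveals the noise to accuracy $M^{-c}$ in every direction in which it varies appreciably. Since $t$ has entropy at most $\log r$, there are only about $\log r/\log M$ such directions. Conditioning on these directions gives the required $\xi$. Appendix B contains the full proof. □

Theorem 4.2 also applies to estimation. For a maximum $q$ of linear forms, the largest bias of the plug-in estimator $q(x+g)$ is $\mathbb Eq(g)$.

**Corollary 4.3 (Estimating a polyhedral support function).** *Let $q$ be a maximum of $r$ linear forms on $\mathbb R^m$. Suppose an estimator satisfies $\mathbb P(|\hat q(x+g)-q(x)|\ge\epsilon)\le1/8$ for all $x$. Then*
$$\mathbb Eq(g)\lesssim\epsilon\Big(1+\min\Big\{m,\frac{\log r}{\log(e+\log r)}\Big\}\Big)^{1/4}.$$

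*Proof.* On $\mathbb R^{m+1}$ take $p(x,y)=q(x)/(2\epsilon)+y/6$ and $v=(0,6)$. Given a unit-noise observation $(X,Y)$, the sign of $\hat q(X)/(2\epsilon)+Y/6$ is a $1/4$-test. Apply Theorem 4.2 with $M=\mathbb Eq(g)/(2\epsilon)$. □

**Takeaway.** At fixed confidence and small margins, a test can save a large factor $\kappa$ in samples over the OCT only if the cone has at least $\exp(c\kappa^2\log\kappa)$ facets.

## 5 Separation from the minimax test and from efficient formulas

Both constructions use the one-step MDP whose actions have consequences $0,e_1,e_2,\dots$, with all randomized policies and $A_V=\Sigma=I$.

**Theorem 5.1 (Sharpness).** *For all $r,m\ge1$ and $\delta\le1/4$, there is an identifiable instance with at most $r$ facets and dimension at most $m$ such that, for all small $\gamma$,*
$$n^{\rm OCT}(\gamma,\delta)\gtrsim\Xi(r,m,\delta)\,n^*(\gamma,\delta).$$

*Proof.* If $\Xi$ is below a universal constant, the half-line suffices. Otherwise put
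$$\ell=\Big\lfloor\tfrac13\min\Big\{m,\frac{\log r}{\log(e+\Lambda)}\Big\}\Big\rfloor,\qquad \epsilon=\tfrac12(L/\ell)^{1/4}.$$
Then $\ell/L\asymp\Xi^2$. We may therefore assume that $\ell\ge L$, that $\ell$ is large, and that $\ell+1\le m$.

**The cone.** Let $T_0$ be an $\epsilon$-net of the unit sphere of $\mathbb R^\ell$ with at most $(3/\epsilon)^\ell$ points. Since $\ell/L\le\Lambda$,
$$\log|T_0|\le\ell\log(6\Lambda^{1/4})\le3\ell\log(e+\Lambda)\le\log r .$$
Let $q(x)=\max_{t\in T_0}\langle t,x\rangle$. For $x\neq0$, the maximizer lies within $\epsilon$ of $x/|x|$. Hence $q(x)\ge\frac78|x|$. Also $u(x):=|x|-q(x)$ is $\epsilon$-Lipschitz, because its gradient has norm at most $\epsilon$ almost everywhere.

Take $C_V=\{(x,y):y\ge q(x)\}$, with normals $(-t,1)$ for $t\in T_0$. This cone is pointed and full-dimensional. The representation is irredundant, since only the constraint indexed by $t$ is tight at $(t,1)$.

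**The OCT.** At $d=(0,\gamma)$, the OCT errs when $q(g)-g_0>\sqrt\nu$, where $g_0$ is an independent standard normal variable. If $\nu\le\ell/4$, this event contains $\{|g|>\frac47\sqrt\ell,\ g_0\le0\}$, which has probability above $1/4$. So $n^{\rm OCT}>\ell/(4\gamma^2)$.

**A better test.** After multiplying by $\sqrt n$, we observe $(X,Y)=(x+g,y+g_0)$ with $|y-q(x)|\ge\sqrt\nu$. Set
$$\hat q=\sqrt{(|X|^2-\ell)_+}-u(X).$$
Gaussian and chi-squared tail bounds, together with $L\le\ell$, show that with probability at least $1-\delta$,
$$|g_0|\lesssim\sqrt L,\qquad|\langle x,g\rangle|\lesssim|x|\sqrt L,\qquad\big||g|^2-\ell\big|\lesssim\sqrt{\ell L}.$$
For nonnegative numbers, $|a^2-b^2|\le bE_1+E_2$ implies $|a-b|\le E_1+\sqrt{E_2}$. On the event above we therefore have
$$|\hat q-q(x)|+|g_0|\lesssim\sqrt L+(\ell L)^{1/4}+\epsilon\sqrt\ell\lesssim(\ell L)^{1/4}.$$
The sign of $Y-\hat q$ is thus correct once $\nu$ exceeds a constant multiple of $\sqrt{\ell L}$. For small $\gamma$ this gives $n^{\rm OCT}/n^*\gtrsim\sqrt{\ell/L}\asymp\Xi$. □

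**Proposition 5.2 (Hardness).** *Given rational facet normals, it is NP-hard to approximate $\liminf_{\gamma\to0}\gamma^2n^*(\gamma,1/4)$ within any constant factor.*

*Proof.* Take a graph on $N\ge2$ vertices with independence number $\alpha$. In coordinates $(\mu_1,\dots,\mu_N,y)$, use the facet forms
$$\mu_i\ \ (i\le N),\qquad(\mu_i+\mu_j-y)/N\ \ (ij\text{ an edge}),\qquad y/N .$$
The cone is pointed and full-dimensional, each constraint can be violated alone, and $\sigma_*=1$.

On $\Theta_+$, every edge has $\mu_i+\mu_j\ge2N$, so $\{i:\mu_i<N\}$ is an independent set. The at most $N^2$ Gaussian variables in $W(\theta)$ have variance at most $1$, and all but at most $\alpha$ of them have variance at most $3/N^2$. Theorem 4.1 then gives $\gamma^2n^*\lesssim\log(1+\alpha)$ for small $\gamma$.

Conversely, let $J$ be a largest independent set. Define $\theta\in\Theta_+$ by $y=N$, with $\mu_i=1$ on $J$ and $\mu_i=2N$ elsewhere. The points $\theta-2e_i$, $i\in J$, lie in $\Theta_-$. The likelihood ratio of their uniform mixture against $\theta$ has second moment $1+(e^{4\nu}-1)/\alpha$. By Cauchy–Schwarz, error at most $1/4$ forces this to be at least $9/4$. Hence $\gamma^2n^*\asymp\log(1+\alpha)$.

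A constant-factor approximation of $\log(1+\alpha)$ approximates $1+\alpha$ within $(1+N)^{1-c}$ for some fixed $c>0$. But for every $\epsilon>0$, approximating the independence number within $N^{1-\epsilon}$ is NP-hard [Zuckerman, 2007]. □

## 6 Discussion and scope

Theorems 4.1 and 5.1 determine the worst-case inefficiency of the OCT up to universal constants. Like (1.1), the lower bound concerns Gaussian feedback and margins below an instance-dependent threshold. Our threshold comes from a compactness argument and may be smaller than that of Saravanan [2026]. Proposition 5.2 concerns computing the sample complexity. It does not exclude an efficient test that is within a constant factor of minimax on every cone, and we leave the existence of such a test open.

## A Gaussian and information-theoretic preliminaries

We use three standard facts.

- A $\sigma$-Lipschitz function of $g$ has variance at most $\sigma^2$. It exceeds its mean by $a>0$ with probability at most $e^{-a^2/(2\sigma^2)}$.
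- Two unit-covariance Gaussian laws whose means are at distance $2a$ have minimax testing error $\Phi(-a)$.
- $\Phi^{-1}(1-\delta)\gtrsim\sqrt{\log(1/\delta)}$ for $\delta\le1/4$.

### A.1 Entropy inequalities

**Lemma A.1.** *Let the law of $Z$ have relative entropy $\mathsf D$ with respect to the standard Gaussian law. Let $P$ be an orthogonal projection of rank $k$, let $a\in\operatorname{range}P$, and let $\beta>0$. Then*

1. $|\mathbb EZ|^2\le2\mathsf D$;
2. $\mathbb E|PZ|^2\le2k+4\mathsf D$;
3. $k\log(1+\beta)\le2\mathsf D+\beta\,\mathbb E|PZ-a|^2$.

*Proof.* The Donsker–Varadhan inequality states that $\mathbb EF(Z)\le\mathsf D+\log\mathbb Ee^{F(g)}$. Take $F(z)$ to be $\langle\mathbb EZ,z\rangle$, then $|Pz|^2/4$, then $-\beta|Pz-a|^2/2$. The logarithmic term is respectively $|\mathbb EZ|^2/2$, $\frac k2\log2$, and at most $-\frac k2\log(1+\beta)$. □

### A.2 Consequences of testability

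Here and in Appendix B we assume the hypothesis of Theorem 4.2.

**Amplification.** For odd $N$, the majority of $N$ independent runs of the test errs with probability at most $(4\delta(1-\delta))^{N/2}\le\delta^{N/10}$. Conditioning on the sample mean, which is sufficient, gives
$$\text{a }\delta^{N/10}\text{-test at noise }N^{-1/2}.\tag{A.1}$$
Take $N=101$ and replace $(T,v,\delta)$ by $(T/\sqrt N,\sqrt Nv,\delta^{10})$. This changes $M$ by a constant factor and does not increase $\Xi$. We may therefore assume $\delta\le10^{-6}$.

**Lipschitz bound.** For $t\in T$ we have $p(-v)=-1$ and $p(-v+2t/|t|^2)\ge1$. Thus $\Phi(-1/|t|)\le\delta$, and so
$$|t|\le1\quad\text{and}\quad|t|\lesssim L^{-1/2}\qquad(t\in T).\tag{A.2}$$

**Lemma A.2 (Second-moment bound).** *Let $U$ be standard Gaussian and let $\xi=\mathbb E[U\mid\mathcal G]$ for some $\sigma$-field $\mathcal G$. Then*
$$\mathbb Ep(\xi)\le7\big(\mathbb E|\xi|^2/L\big)^{1/4}+(M+1)/10 .$$

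*Proof.* We may assume $\mathbb E|\xi|^2>0$. Define $a>0$ by $a^4=2000\,\mathbb E|\xi|^2/L$, and let
$$E=\{p(\xi)\ge a,\ |\xi|^2\le a^4L/16\}.$$
Suppose $\mathbb P(E)>0$, and let $\xi_1,\xi_2$ be independent with the law of $\xi$ given $E$. The random mean $x=-v+2\xi_1/a$ satisfies $p(x)\ge1$. Let $Z$ be the likelihood ratio of the resulting Gaussian mixture against $\mathcal N(-v,I)$, and let $\mathbb E_0$ denote expectation under the latter law.

By Jensen's inequality, $\mathbb Ee^{\langle b,\xi\rangle}\le e^{|b|^2/2}$ for every $b$. Hence
$$\mathbb E_0Z^2=\mathbb Ee^{4\langle\xi_1,\xi_2\rangle/a^2}\le\frac{\mathbb Ee^{8|\xi_2|^2/a^4}}{\mathbb P(E)}\le\frac{\delta^{-1/2}}{\mathbb P(E)} .$$
On the other hand, $(1-\delta)^2\le(\mathbb E_0\psi Z)^2\le\delta\,\mathbb E_0Z^2$. So $\mathbb P(E)\le0.002$, and Markov's inequality gives $\mathbb P(p(\xi)\ge a)\le0.002+0.008=0.01$.

The function $p_+^2$ is convex, so $\mathbb Ep_+(\xi)^2\le\mathbb Ep(U)^2\le M^2+1$ by (A.2). Cauchy–Schwarz now gives $\mathbb Ep(\xi)\le a+(M+1)/10$. □

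## B Proof of the rigidity theorem

### B.1 From a test to a smooth approximation

**Lemma B.1.** *Let $M\ge2$. There are $\tau\in(0,1]$ with $\tau^{-2}\lesssim\log M$ and a Lipschitz function $h$ such that, for every $x$,*
$$|\mathbb Eh(x+\tau g)-p(x)|\le c_0,\qquad\|\nabla h(x+\tau g)\|_2\lesssim L^{-1/2}.$$
*Here $c_0$ is a universal constant.*

*Proof.* **A Lipschitz test.** Let $N$ be the least odd integer above $80\log M$. Put $\tau^2=1/(2N)$ and $\delta_1=\delta^{N/10}\le M^{-8}$. By (A.1) there is a $\delta_1$-test $\psi_1$ at noise $\sqrt2\tau$. The function $\bar\psi(y)=\mathbb E\psi_1(y+\tau g)$ is smooth and takes values in $(0,1)$. For a unit vector $u$,
$$\partial_u\bar\psi(y)=\tau^{-1}\mathbb E[\psi_1(y+\tau g)\langle u,g\rangle]\le\tau^{-1}\Phi'\big(\Phi^{-1}(\bar\psi(y))\big).$$
Indeed, among $[0,1]$-valued functions with a given Gaussian mean, the indicator of a halfspace maximizes this expectation. Thus $\Phi^{-1}\circ\bar\psi$ is $\tau^{-1}$-Lipschitz.

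Let $\zeta=\Phi^{-1}(1-\sqrt{\delta_1})\gtrsim\sqrt{NL}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Set $\phi=\chi(\Phi^{-1}(\bar\psi)/\zeta)$. Then $|\nabla\phi|\lesssim L^{-1/2}$, and $\nabla\phi=0$ wherever $\phi\in\{0,1\}$. Markov's inequality, applied to $\bar\psi$ or to $1-\bar\psi$, gives
$$\mathbb P\big(\phi(x+\tau g)\ne\mathbb I\{p(x)>0\}\big)\le\sqrt{\delta_1}\le M^{-4}\qquad\text{if }|p(x)|\ge1.\tag{B.1}$$

**Integration over levels.** Put $R=M^2$ and define the Lipschitz function
$$h(y)=p(y)-R+\int_{p(y)-R}^{p(y)+R}\phi(y-\lambda v)\,d\lambda .$$
Fix $x$ and let $y=x+\tau g$. By subadditivity, $Z:=|p(y)-p(x)|\le\max\{p(g),p(-g)\}$. Gaussian concentration and (A.2) give $\|Z\|_4\lesssim M$. So $Z_1:=(Z-R)_+\le Z^2/R$ satisfies $\|Z_1\|_2\lesssim1$.

Let $Z_2$ be the Lebesgue measure of
$$\big\{\lambda:\ |\lambda-p(x)|\le2R,\ \ \phi(y-\lambda v)\ne\mathbb I\{\lambda<p(x)\}\big\}.$$
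Apply (B.1) at the points $x-\lambda v$. Minkowski's inequality gives $\|Z_2\|_2\le2+4R\,M^{-2}=6$.

At most a length $Z_1$ of the integration window lies outside $[p(x)-2R,p(x)+2R]$. Hence the integrand equals $\mathbb I\{\lambda<p(x)\}$, and has zero gradient in $y$, except on a set of measure at most $Z_1+Z_2$. If it equalled this indicator throughout, then $h(y)$ would be the point of the window nearest to $p(x)$. That point is at distance $Z_1$ from $p(x)$. Therefore, almost surely,
$$|h(y)-p(x)|\le2Z_1+Z_2,\qquad|\nabla h(y)|\le2|\nabla p(y)|+(Z_1+Z_2)\sup|\nabla\phi| .$$
Both claims follow, using (A.2). □

From now on $f(x)=\mathbb Eh(x+\tau g)$. This function is smooth, and $|f-p|\le c_0$.

### B.2 The gradient is conditionally almost affine

**Lemma B.2.** *Let $0<s\le\tau/2$. There are bounded continuous vector fields $b_0,b$ and a bounded continuous field of symmetric matrices $H$ with the following property. For every $x$, if $z$ is standard Gaussian and $y=x+sz$, then*
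$$\|\nabla f(x)-b_0(y)\|_2\lesssim\frac{s}{\tau\sqrt L},\qquad\|\nabla f(x)-b(y)-H(y)z\|_2\lesssim\frac{s^2}{\tau^2\sqrt L}.$$

*Proof.* Let $\tilde f(y)=\mathbb Eh(y+\sqrt{\tau^2-s^2}\,g)$. All its derivatives of positive order are bounded. With $\Delta$ the Laplacian, define
$$b_0=\nabla\tilde f,\qquad b=\nabla\tilde f+s^2\Delta\nabla\tilde f,\qquad H=-s\nabla^2\tilde f .$$
These fields do not depend on $x$.

Fix $x$. Expand $F(z)=\nabla h(x+\tau z)=\sum_{k\ge0}F_k(z)$ into its orthogonal Hermite components of degree $k$. Then $F_0=\nabla f(x)$, and $\|F\|_2\lesssim L^{-1/2}$ by Lemma B.1. With $\rho=s/\tau\le1/2$, Mehler's formula gives
$$b_0(x+sz)=\sum_k\rho^kF_k(z).$$
So $\|b_0(y)-F_0\|_2\le\rho\|F\|_2$, which is the first bound.

The Ornstein–Uhlenbeck operator $\mathcal L=\Delta_z-z\cdot\nabla_z$ multiplies $F_k$ by $-k$. Therefore
$$b(y)+H(y)z=(1+\mathcal L)\,b_0(x+sz)=F_0-\sum_{k\ge2}(k-1)\rho^kF_k(z).$$
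Since $(k-1)\rho^k\le\rho^2$ for $k\ge2$, the second bound follows. □

### B.3 Full proof of Theorem 4.2

Lemma A.2 with $\xi=U$ gives $M^4\lesssim1+m/L$. We will prove that, when $M$ exceeds a large universal constant,
$$M^4\log M\lesssim\Lambda.\tag{B.2}$$
This implies $M^4\lesssim\Lambda/\log(e+\Lambda)$, and hence the theorem. The implication is immediate if $M^4\le\sqrt\Lambda$, and otherwise it follows from $\log M\gtrsim\log(e+\Lambda)$.

In proving (B.2) we may assume $\log r\le LM^4\log M$. Set
$$K=LM^{15/4},\qquad D=K+\log r\lesssim LM^4\log M,\qquad s_1=M^{-15/16},\qquad s_2=M^{-5/8},$$
$$\eta_1=L^{-1/2}M^{-15/16}\log M,\qquad\eta_2=L^{-1/2}M^{-5/4}\log M .$$
Since $M$ is large, $s_1,s_2\le\tau/2$. Let $g,z_1,z_2$ be independent standard Gaussian vectors. Let $t=t(g)\in T$ attain $p(g)$, with ties broken in a fixed order.

**Step 1: the active facet is close to a gradient of $f$.** For $i=1,2$, let $\omega_i=\omega_i(g)$ minimize
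$$\omega\mapsto f(s_i(g+\omega))-s_i\langle t,\omega\rangle+\frac{|\omega|^2}{2K}.$$
We have $p(s_i(g+\omega))\ge p(s_ig)+s_i\langle t,\omega\rangle$. So the objective is at least $f(s_ig)-2c_0+|\omega|^2/(2K)$, while at $\omega=0$ it equals $f(s_ig)$. Minimizers therefore exist, and they satisfy
$$|\omega_i|^2\le4c_0K .$$
We take the lexicographically least minimizer, which is measurable in $g$. At $x_i=s_i(g+\omega_i)$, the first-order condition gives
$$|t-\nabla f(x_i)|=\frac{|\omega_i|}{s_iK}\lesssim\frac1{s_i\sqrt K}\le\eta_i .$$

Put $O_i=g+\omega_i+z_i$ and $O=(O_1,O_2)$, so that $s_iO_i=x_i+s_iz_i$. Conditionally on $g$, apply the first bound of Lemma B.2 with $s=s_1$ and the second with $s=s_2$. Write $b_0$, $b$, $H$ for the resulting bounded functions of $O$. Since $\tau^{-2}\lesssim\log M$,
$$\|t-b_0\|_2\lesssim\eta_1,\qquad\|t-b-Hz_2\|_2\lesssim\eta_2.\tag{B.3}$$

**Step 2: the remaining noise is almost Gaussian.** Define
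$$U=\frac{g-z_1-z_2}{\sqrt3},\qquad\Omega=\frac{\omega_1+\omega_2}{\sqrt3},\qquad\tilde U=U-\Omega=\frac{3g-O_1-O_2}{\sqrt3}.$$
Then $U$ is standard Gaussian, $\mathbb E\langle t,U\rangle=M/\sqrt3$, and $|\Omega|\lesssim\sqrt K$.

Compare the law of $(g,O)$ with the reference law in which $\omega_1=\omega_2=0$. The relative entropy is $\frac12\mathbb E(|\omega_1|^2+|\omega_2|^2)\le4c_0K$. Under the reference law, $(3g-O_1-O_2)/\sqrt3$ is standard Gaussian and independent of $O$.

Write $\mathsf D(Z\mid\cdot)$ for the expected relative entropy of a conditional law of $Z$ with respect to the standard Gaussian law. The chain rule gives
$$\mathsf D(\tilde U\mid O)\le4c_0K,\qquad\mathsf D(\tilde U\mid O,t)=\mathsf D(\tilde U\mid O)+I(\tilde U;t\mid O)\lesssim D.\tag{B.4}$$
Here the mutual information is at most $\log r$, because $t$ takes at most $r$ values.

Now substitute $z_2=(2O_2-O_1)/3-\tilde U/\sqrt3-\omega_2$ in (B.3). With $b_1=b+H(2O_2-O_1)/3$ and $H_1=-H/\sqrt3$, we obtain
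$$t-b_1=H_1(\tilde U+\sqrt3\,\omega_2)+\mathcal E,\qquad\|\mathcal E\|_2\lesssim\eta_2.\tag{B.5}$$
Both $b_1$ and $H_1$ are functions of $O$, and $b_1$ is square integrable.

Let $\alpha=\eta_2/\sqrt K$. Let $P$ be the spectral projection of $H_1$ onto the eigenvalues of modulus greater than $\alpha$. Put $k=\operatorname{rank}P$ and $Q=I-P$. These are also functions of $O$.

**Step 3: there are few large eigenvalues.** The vector $a=H_1^\dagger P(t-b_1)$ lies in the range of $P$ and is a function of $(O,t)$. By (B.5),
$$P\tilde U-a=-\sqrt3P\omega_2-H_1^\dagger P\mathcal E,\qquad\text{so}\qquad\|P\tilde U-a\|_2\lesssim\sqrt K+\eta_2/\alpha\lesssim\sqrt K .$$
Apply Lemma A.1(3) conditionally on $(O,t)$, with $\beta=M^{1/8}$, and take expectations. By (B.4), $(\mathbb Ek)\log M\lesssim\log r+M^{1/8}K$. Hence
$$\mathbb Ek\lesssim\frac{\log r}{\log M}+LM^{31/8}.\tag{B.6}$$

**Step 4: the facet barely varies in the other directions.** Let $t^\perp=Q(t-b_1)$, which is a function of $(O,t)$. Lemma A.1(1) and (B.4) give
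$$\|\mathbb E[\tilde U\mid O,t]\|_2\lesssim\sqrt D.\tag{B.7}$$
Multiply (B.5) by $Q$ and take the conditional expectation given $(O,t)$. The operator norm of $QH_1$ is at most $\alpha$, so
$$\|t^\perp\|_2\lesssim\alpha\sqrt D+\alpha\sqrt K+\eta_2\lesssim\alpha\sqrt D.\tag{B.8}$$

**Step 5: a conditional expectation of small norm.** Let $\mathcal G=\sigma(O,P\tilde U)$ and $\xi=\mathbb E[U\mid\mathcal G]$. Then
$$\xi=P\tilde U+\mathbb E[Q\tilde U\mid\mathcal G]+\mathbb E[\Omega\mid\mathcal G].$$
Lemma A.1(2), applied conditionally on $O$, gives $\mathbb E|P\tilde U|^2\lesssim\mathbb Ek+K$.

For fixed $O$, the standard Gaussian law is a product over the ranges of $P$ and $Q$. By the chain rule and (B.4), the law of $Q\tilde U$ given $\mathcal G$ has expected relative entropy at most $4c_0K$ with respect to the standard Gaussian law on the range of $Q$. Lemma A.1(1) then yields
$$\|\mathbb E[Q\tilde U\mid\mathcal G]\|_2\lesssim\sqrt K.\tag{B.9}$$
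Together with (B.6) and $|\Omega|\lesssim\sqrt K$, these bounds give
$$\frac{\mathbb E|\xi|^2}{L}\lesssim\frac{\Lambda}{\log M}+M^{31/8}.\tag{B.10}$$

**Step 6: $\xi$ retains the width.** Write $U-\xi=R_1+R_2$, where
$$R_1=Q\tilde U-\mathbb E[Q\tilde U\mid\mathcal G],\qquad R_2=\Omega-\mathbb E[\Omega\mid\mathcal G].$$
Both terms have conditional mean zero given $\mathcal G$. They are therefore orthogonal in $L^2$ to $b_0$ and $b_1$.

Since $R_1$ lies in the range of $Q$, and $t^\perp$ is a function of $(O,t)$,
$$\mathbb E\langle t,R_1\rangle=\mathbb E\langle t^\perp,R_1\rangle=\mathbb E\big\langle t^\perp,\ \mathbb E[\tilde U\mid O,t]-\mathbb E[Q\tilde U\mid\mathcal G]\big\rangle .$$
By (B.7)–(B.9),
$$|\mathbb E\langle t,R_1\rangle|\lesssim\alpha D\lesssim M^{-5/4-15/8+4}\log^2M=M^{7/8}\log^2M .$$
By (B.3),
$$|\mathbb E\langle t,R_2\rangle|=|\mathbb E\langle t-b_0,R_2\rangle|\lesssim\eta_1\sqrt K=M^{15/16}\log M .$$
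Since $t\in T$ and $M$ is large, it follows that
$$\mathbb Ep(\xi)\ge\mathbb E\langle t,\xi\rangle=\frac M{\sqrt3}-\mathbb E\langle t,R_1+R_2\rangle\ge\frac M2 .$$

Lemma A.2 and (B.10) now give $M^4\lesssim\Lambda/\log M+M^{31/8}$. For large $M$ the last term is absorbed on the left, which proves (B.2). □

## C Proof of the optimality-gap theorem

**Upper bound.** Let $\nu\ge4S_\delta$, so that $\sqrt\nu\ge W+\sigma_*\sqrt{2L}$. At $\theta\in\Theta_+$, the OCT errs with probability $\mathbb P(Z_\theta>\sqrt\nu)$, where
$$Z_\theta=\max_j\frac{\langle a_j,g\rangle}{\langle a_j,\theta\rangle}.$$
This is a $\sigma_*$-Lipschitz function of $g$ with mean at most $W$. The error is therefore at most $e^{-L}=\delta$. At $\theta\in\Theta_-$, a single violated facet bounds the error by $\Phi(-\sqrt\nu/\sigma_*)\le\delta$. This proves part 1 of Theorem 4.1.

**Removing the attainability constraint.** Let $\nu_0=\liminf_{\gamma\to0}\gamma^2n^*(\gamma,\delta)$, which is finite by part 1. Fix $\nu>\nu_0$, and choose $\gamma_i\to0$ with $\gamma_i^2n^*(\gamma_i,\delta)<\nu$.

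By sufficiency, and because an observer can add independent noise, there are tests $\psi_i:\mathbb R^m\to[0,1]$ for $X\sim\mathcal N(\theta,I/\nu)$ with error at most $\delta$ on
$$(\Theta_+\cup\Theta_-)\cap\gamma_i^{-1}G^{1/2}\Delta_\Pi .$$
Pass to a subsequence that converges weak-$*$ in $L^\infty(\mathbb R^m)$. Gaussian densities are integrable, and every $\theta$ is eventually attainable. The limit is therefore a test with error at most $\delta$ on all of $\Theta_+\cup\Theta_-$.

**The two-point term.** This step is the argument of Saravanan [2026, Theorem 4.2]. Choose $j$ with $|a_j|=\sigma_*$. By irredundancy there is $\theta^\circ$ at which the $j$-th form vanishes and all others are positive. For large $R$, the points $R\theta^\circ\pm a_j/\sigma_*^2$ lie in $\Theta_\pm$. Hence $\Phi(-\sqrt\nu/\sigma_*)\le\delta$, and $\nu\gtrsim\sigma_*^2L$.

**The width term.** Fix $\theta_0\in\Theta_+$ and put
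$$T=\Big\{\frac{a_j}{\sqrt\nu\,\langle a_j,\theta_0\rangle}:j\le r\Big\},\qquad v=\sqrt\nu\,\theta_0 .$$
Since every $\langle a_j,\theta_0\rangle\ge1$, the condition $p(x)\le-1$ implies $-x/\sqrt\nu\in\Theta_+$. Likewise, $p(x)\ge1$ implies $-x/\sqrt\nu\in\Theta_-$. Applying the limiting test to $-(x+g)/\sqrt\nu$ thus gives a $\delta$-test for $p$ at noise $1$. Here $M=W(\theta_0)/\sqrt\nu$, so Theorem 4.2 gives $W(\theta_0)^2\lesssim\nu\,\Xi$.

Take the supremum over $\theta_0$ and let $\nu\downarrow\nu_0$. This yields $\nu_0\gtrsim\sigma_*^2L+W^2/\Xi$. In particular $\nu_0>0$, so $\gamma^2n^*\ge\nu_0/2$ for all small $\gamma$. This is the claimed minimax lower bound.

**The complexity of the OCT.** Choose $\theta\in\Theta_+$ with $W(\theta)\ge W/2$. It is attainable for small $\gamma$. Since $\operatorname{Var}Z_\theta\le\sigma_*^2$, Chebyshev's inequality gives $\mathbb P(Z_\theta>W/2-2\sigma_*)\ge3/4$. Error at most $1/4$ therefore requires
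$$\gamma\sqrt{n^{\rm OCT}}\ge W/2-2\sigma_* .$$
We also have $\gamma^2n^{\rm OCT}\ge\gamma^2n^*\gtrsim\sigma_*^2L$. Together these give $\gamma^2n^{\rm OCT}\gtrsim S_\delta$. Part 1 gives the reverse inequality for small $\gamma$, which completes the proof of Theorem 4.1. □
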